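# Sharp limits of local convergence of the Gauss-Newton-Kurchatov method for smooth problems with nonzero residual

Claude

*Autonomous unpublished manuscript*

We determine how large the residual of a least squares problem can be when the Gauss-Newton-Kurchatov method converges locally, and how fast this convergence can be. The problem is assumed twice continuously differentiable, with a Jacobian of full column rank at the solution. The divided difference is assumed continuously differentiable, and local convergence includes stability. The residual is measured by the Gauss-Newton convergence factor $\kappa$, for which the known sufficient conditions imply $\kappa<1$. We prove that local convergence in $n$ unknowns requires $\kappa\le n$ for odd $n$ and $\kappa\le n-1/(n+1)$ for even $n$. For every smaller $\kappa>0$, the method with the coordinatewise divided difference converges locally on a suitable quadratic problem. The infimum of the linear convergence factor over all problems with a given $\kappa$ is $(1+o(1))\kappa/\sqrt{n(1+\kappa)}$ as $n\to\infty$, uniformly below the threshold.

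*Key words and phrases:* Gauss-Newton-Kurchatov method, local convergence, nonzero residual, divided difference, convergence factor, lower bound.

## Introduction

Least squares problems that come from measured data seldom have zero residual at the solution. The size of this residual governs the local behaviour of methods of Gauss-Newton type.

We study the problem

$$\min_{x\in D}\frac12\|F(x)+G(x)\|^2,\qquad F,G:D\subseteq\mathbb R^n\to\mathbb R^m,\tag{1}$$

where $D$ is open and the norm is Euclidean. The Gauss-Newton-Kurchatov method, introduced by Shakhno [10], is

$$\begin{aligned}A_k&=F'(x_k)+G(2x_k-x_{k-1},x_{k-1}),\\ x_{k+1}&=x_k-(A_k^TA_k)^{-1}A_k^T(F(x_k)+G(x_k)),\qquad k=0,1,\ldots.\end{aligned}\tag{2}$$

Here $G(x,y)$ is a divided difference, that is, a matrix with $G(x,y)(x-y)=G(x)-G(y)$. The case $F=0$ is the Kurchatov type method of [9]. The usual choice in computations is the *coordinatewise* divided difference, whose $j$-th column is

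$$\frac{G(x^1,\ldots,x^j,y^{j+1},\ldots,y^n)-G(x^1,\ldots,x^{j-1},y^j,\ldots,y^n)}{x^j-y^j},\tag{3}$$

or the corresponding partial derivative if $x^j=y^j$.

Shakhno and Yarmola [11] analysed (2) near a solution $x^*$ under generalized Lipschitz conditions. For constant Lipschitz bounds $L$ of $F'$ and $M$ of $G(\cdot,\cdot)$, their restriction on the residual is

$$B(L+2M)\eta<1,\tag{4}$$

where $\eta\ge\|F(x^*)+G(x^*)\|$, $B\ge\|(A_*^TA_*)^{-1}\|$ and $A_*=F'(x^*)+G(x^*,x^*)$. Argyros and Shakhno [1] have the same condition with constants taken on a smaller domain. Both proofs use the estimate

$$\|G(2x-y,y)-G(x,x)\|=O(\|x-y\|^2).\tag{5}$$

Our purpose is to find how far beyond (4) the method can converge. Throughout the paper we make the following assumption.

**(A)** *The point $x^*$ is a local solution of (1), $F$ is of class $C^2$ near $x^*$, the divided difference $G(\cdot,\cdot)$ is of class $C^1$ near $(x^*,x^*)$, and $A_*$ has rank $n$.*

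Under (A) we have $G'(x)=G(x,x)$, so $G\in C^2$ near $x^*$. Conversely, (3) is of class $C^1$ whenever $G\in C^2$. Put $r=F(x^*)+G(x^*)$ and

$$H=A_*^TA_*,\quad Q=\sum_{i=1}^m r_i\nabla^2(F_i+G_i)(x^*),\quad K=-H^{-1/2}QH^{-1/2},\quad \kappa=\|K\|.$$

The number $\kappa$ is the linear convergence factor of the Gauss-Newton method, which is unstable for $\kappa>1$ (see [8]). Since $\|Q\|\le(L+2M)\eta$, condition (4) implies $\kappa<1$.

If (5) holds, method (2) also has the factor $\kappa$ and the threshold $1$. But (5) fails for (3) as soon as $G$ has a nonzero mixed second derivative. For equations, this lower accuracy of (3) can reduce the order of a method [2]. We show that for nonzero residuals it can help, and we find the largest possible gain among all divided differences satisfying (A). The threshold for the existence of a locally convergent example is

$$\kappa_n=\begin{cases}n,& n\text{ odd},\\ n-\dfrac1{n+1},& n\text{ even}\end{cases}\tag{6}$$

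(Theorem 1). Below it, the best possible convergence factor is asymptotic to $\kappa/\sqrt{n(1+\kappa)}$ as $n\to\infty$ (Theorem 2 and Corollary 1).

The gain comes from a skew-symmetric momentum term in the linearized method. Acceleration by skew-symmetric terms is known for linear diffusions, where the optimal rate is given by a trace [3, 4]. Scalar complex momentum has been used for games [5]. In our setting the skew-symmetric matrix enters a quadratic eigenvalue problem, and the trace alone gives only $\kappa\le 2n-1$. The sharp bounds use an indefinite quadratic form that is monotone along a linear flow, an idea taken from Wojtkowski's estimates of Lyapunov exponents [12].

## 1 Local convergence analysis

We call (2) *locally convergent* at $x^*$ if for every $\varepsilon>0$ all starting points $x_0,x_{-1}$ close enough to $x^*$ generate a sequence that stays within distance $\varepsilon$ of $x^*$ and tends to $x^*$.

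Under (A), the map $\Phi:(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ is of class $C^1$ near its fixed point $(x^*,x^*)$. Let $\rho$ be the spectral radius of $\Phi'(x^*,x^*)$. We use two classical facts.

- If $\rho<1$, the method is locally convergent, and $\rho$ is the supremum of $\limsup\|x_k-x^*\|^{1/k}$ over its sequences converging to $x^*$ [6, 10.1.3 and 10.1.4].
- If $\rho>1$, the fixed point is Lyapunov unstable [7], so the method is not locally convergent.

Denote $W=I-K$. This matrix is congruent to the Hessian $H+Q$ of (1), so its eigenvalues satisfy $w_1\ge\dots\ge w_n\ge0$. We write $X^\dagger$ for the conjugate transpose, $\operatorname{Re}X=(X+X^\dagger)/2$, and $\|X\|_{\rm F}$ for the Frobenius norm.

Three lemmas reduce our questions to matrix inequalities.

**Lemma 1.** *Under (A) there is a real skew-symmetric matrix $S$ such that the eigenvalues $\lambda_1,\ldots,\lambda_{2n}$ of $\Phi'(x^*,x^*)$ satisfy*

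$$\prod_{j=1}^{2n}(1-\lambda_jz)=\chi(z):=\det\big(I-zK-z(1-z)S\big).\tag{7}$$

*If (5) holds, then $S=0$ and $\rho=\kappa$.*

*Proof.* Put $\gamma(x)=r^TG(x)$ and $g(x,y)=G(x,y)^Tr$. Let $U$ and $V$ be the derivatives of $g$ with respect to $x$ and $y$ at $(x^*,x^*)$. Since $g(x,x)=\nabla\gamma(x)$, we have $U+V=\nabla^2\gamma(x^*)$. The second-order terms of

$$h^Tg(x^*+h,x^*)=\gamma(x^*+h)-\gamma(x^*)$$

give $U+U^T=\nabla^2\gamma(x^*)$. Hence $V=U^T$.

Let $e_k=x_k-x^*$. Using $A_*^Tr=0$, we get

$$A_k^T(F(x_k)+G(x_k))=(H+Q)e_k+(U-U^T)(e_k-e_{k-1})+o(\|e_k\|+\|e_{k-1}\|).$$

In the variables $\xi_k=H^{1/2}e_k$, the linearization of (2) is therefore

$$\xi_{k+1}=K\xi_k+S(\xi_k-\xi_{k-1}),\qquad S=-H^{-1/2}(U-U^T)H^{-1/2}.\tag{8}$$

This yields (7). The linear part of $g(2x-y,y)-g(x,x)$ is $(U-U^T)(x-y)$, so (5) forces $S=0$. □

Formula (7) defines the numbers $\lambda_j$ and $\rho=\max|\lambda_j|$ for any real symmetric $K$ and any skew-Hermitian $S$. They depend continuously on $K$ and $S$. Evaluating $\chi'(0)$ and $\chi(1)$ gives

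$$\sum_{j=1}^{2n}\operatorname{Re}\lambda_j=n-\operatorname{tr}W,\qquad \prod_{j=1}^{2n}(1-\lambda_j)=\det W.\tag{9}$$

**Lemma 2.** *Let $K\ne0$ be real symmetric with $I-K$ positive definite, and let $S$ be real skew-symmetric. There is an invertible matrix $C$ such that problem (1) with $D=\mathbb R^n$, $m=n+1$ and*

$$F(x)=\begin{pmatrix}Cx\\0\end{pmatrix},\qquad G(x)=\begin{pmatrix}0\\1-\frac12x^TC^TKCx\end{pmatrix}\tag{10}$$

*has the unique solution $x^*=0$, and the divided difference (3) produces the pair $K,S$ up to a common orthogonal similarity.*

*Proof.* We use the known fact that a real bilinear form $b$ which is not skew-symmetric has a basis with $b(c_i,c_j)=0$ for $i<j$. We recall its proof, by induction on the dimension.

Take $v$ with $b(v,v)\ne0$ as the first vector, and consider the complementary hyperplane $\{y:b(v,y)=0\}$. The basis can be completed in this hyperplane unless $b$ is skew-symmetric and nonzero there. In that case the hyperplane contains $a,c$ with $b(a,c)=-b(c,a)=1$ and $b(c,c)=0$. Put $v'=v+ta$ and $y=c-tv'/b(v',v')$. For small $t\neq0$,

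$$b(v',y)=0,\qquad b(y,y)=-\frac{t\,(b(c,v)-t)}{b(v',v')}\ne0.$$

So the induction can be continued with $v'$ in place of $v$.

Apply this fact to $b(v,y)=v^T(K+S)y$. We obtain an invertible $C$ for which $C^T(K+S)C$ is lower triangular. For (10) and $y=Cx$,

$$\|F(x)+G(x)\|^2=1+y^T(I-K)y+\tfrac14(y^TKy)^2,$$

so $0$ is the unique solution. Here $H=C^TC$ and $Q=-C^TKC$.

The column (3) does not depend on $x^{j+1},\ldots,x^n$. Thus the matrix $U$ of Lemma 1 is lower triangular. Together with $U+U^T=Q$, this gives $U=-\frac12C^T(K+S)C$. By (8), the pair of the problem is $O^TKO$, $O^TSO$, where $O=CH^{-1/2}$ is orthogonal. □

**Lemma 3.** *Let $W=I-K$ be positive definite and let $S$ be skew-Hermitian.*

*(a) The polynomial $\chi$ has no zeros in the strip $0\le\operatorname{Re}z\le1$.*

*(b) If $S$ is invertible, exactly $n$ of the $\lambda_j$ have negative real part and $n$ have positive real part. Assign $\epsilon=1$ to the first group and $\epsilon=-1$ to the second. For each group there are $n\times n$ matrices $\Lambda,X,Y$ such that the group is the spectrum of $\Lambda$ and, with $N=Y\Lambda$,*

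$$\begin{gathered}X^\dagger X-Y^\dagger Y=\epsilon I,\qquad N=Y+W^{1/2}X,\\ \operatorname{Re}\Lambda^{-1}=-\epsilon Y^\dagger Y,\qquad \operatorname{Re}\Lambda=-\epsilon N^\dagger N.\end{gathered}\tag{11}$$

*If $S$ is real, these matrices can be chosen real.*

*Proof.* We have $\chi(0)=1$ and $\chi(1)=\det W>0$. For other $z$,

$$\chi(z)=z^n(1-z)^n\det\Big(\frac Iz+\frac W{1-z}-S\Big).$$

In the strip, the last matrix has a positive definite Hermitian part. This proves (a).

For (b), put

$$V=(I\ \ W^{1/2}),\quad E=V^\dagger S^{-1}V,\quad J=\operatorname{diag}(I,-I),\quad \Pi=\operatorname{diag}(0,I).$$

The matrix $E$ is skew-Hermitian, and $I/z+W/(1-z)=V(zJ+\Pi)^{-1}V^\dagger$. Sylvester's determinant identity gives

$$\chi(z)=\det(-S)\det(zJ+\Pi-E).$$

So the numbers $1/\lambda_j$ are the eigenvalues of $Z=J(E-\Pi)$.

Since $\operatorname{Re}\big(J(Z-\frac12I)\big)=-\frac12I$, every solution of $\dot v=(Z-\frac12I)v$ satisfies

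$$\frac d{dt}\,v^\dagger Jv=-\|v\|^2.$$

Integrate to $+\infty$ on the spectral subspace of $Z$ with $\operatorname{Re}z<0$, and to $-\infty$ on the one with $\operatorname{Re}z>1$. It follows that $J$ is positive definite on the first subspace and negative definite on the second. Each has dimension at most $n$, and by (a) the dimensions add up to $2n$. Hence both equal $n$.

In either subspace choose a basis $\mathcal B=\binom XY$ with $\mathcal B^\dagger J\mathcal B=\epsilon I$, real if $S$ is real. Define $\Lambda$ by $Z\mathcal B=\mathcal B\Lambda^{-1}$, so that

$$J\mathcal B\Lambda^{-1}=(E-\Pi)\mathcal B.$$

The lower block of $E\mathcal B$ equals $W^{1/2}$ times its upper block. Hence $Y-Y\Lambda^{-1}=W^{1/2}X\Lambda^{-1}$, which is the second relation in (11). Multiplying the displayed equation by $\mathcal B^\dagger$ and taking Hermitian parts gives the third. The fourth follows from $\operatorname{Re}\Lambda=\Lambda^\dagger(\operatorname{Re}\Lambda^{-1})\Lambda$. □

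In the constructions below, $\mathbf 1$ is the vector of ones, and $\Sigma$ is the skew-symmetric matrix whose entries above the diagonal all equal $1$. The matrix $\Sigma-\mathbf 1\mathbf 1^T$ is lower triangular with diagonal entries $-1$. It is the familiar triangular model of a dissipative matrix whose symmetric part has rank one.

**Theorem 1.** *Let $n\ge1$ and let $\kappa_n$ be given by (6).*

*(a) If (A) holds and method (2) is locally convergent at $x^*$, then $\kappa\le\kappa_n$.*

*(b) For every $\kappa\in(0,\kappa_n)$ there is a problem (10) with this value of $\kappa$ for which method (2) with the divided difference (3) has $\rho<1$.*

*Proof.* For $t\ge0$ define the continuous increasing function

$$k_n(t)=\begin{cases}nt,& n\text{ odd},\\ nt-\dfrac t{n+t},& n\text{ even}.\end{cases}$$

Then $k_n(0)=0$ and $k_n(1)=\kappa_n\ge1$.

(a) We have $\kappa\le\max\{w_1-1,1\}$, and local convergence implies $\rho\le1$. So it suffices to prove, for all positive semidefinite $W$ and real skew-symmetric $S$, that

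$$w_1-1\le k_n(\rho).\tag{12}$$

By continuity we may assume that $W$ is positive definite and $S$ is invertible. For even $n$ we keep $S$ real. For odd $n$ we allow it to be skew-Hermitian.

Apply Lemma 3 with $\epsilon=1$, and let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $\Lambda$. Since $X^\dagger X=I+Y^\dagger Y$, the matrix $X$ is invertible and

$$W=(N-Y)(I+Y^\dagger Y)^{-1}(N-Y)^\dagger.$$

The ranges of $\binom I{-Y}$ and $\binom{Y^\dagger}I$ are orthogonal complements, so their orthogonal projections add up to the identity. Multiply this equality by $(N\ \ I)$ on the left and by its adjoint on the right. With $P=-NY^\dagger$, we get

$$W+(I-P)(I+YY^\dagger)^{-1}(I-P)^\dagger=I+NN^\dagger.$$

For a real unit vector $u$ with $Wu=w_1u$, this reads

$$w_1-1=\|N^\dagger u\|^2-u^\dagger(I-P)(I+YY^\dagger)^{-1}(I-P)^\dagger u.\tag{13}$$

By (11),

$$\|N\|_{\rm F}^2=-\operatorname{Re}\operatorname{tr}\Lambda\le\sum_{j=1}^n|\lambda_j|,\qquad \sigma:=\|Y\|_{\rm F}^2=-\operatorname{Re}\operatorname{tr}\Lambda^{-1}\le\sum_{j=1}^n\frac1{|\lambda_j|}.\tag{14}$$

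In particular $w_1-1\le n\rho$, which is (12) for odd $n$.

Now let $n$ be even, so that all the matrices are real. From $\Lambda+\Lambda^T=-2\Lambda Y^TY\Lambda^T$ and $P=-Y\Lambda Y^T$ we get $P+P^T=2PP^T$. Thus $O=I-2P$ is orthogonal, and

$$\|P^Tu\|^2+\|(I-P)^Tu\|^2=1.$$

Moreover,

$$\det O=\det(I+2\Lambda Y^TY)=\det\Lambda\,\det(-\Lambda^{-T})=1.$$

So the eigenvalue $-1$ of $O$ has even multiplicity, possibly zero. Consequently every nonzero eigenvalue of $PP^T=(2I-O-O^T)/4$ has even multiplicity, and $\|P\|_{\rm F}^2\ge2\|P^Tu\|^2$. Since $\|Y\|^2\le\sigma$ and $\sigma>0$,

$$\|N\|_{\rm F}^2-\|N^Tu\|^2=\|(I-uu^T)N\|_{\rm F}^2\ge\frac{\|(I-uu^T)P\|_{\rm F}^2}{\sigma}\ge\frac{\|P^Tu\|^2}\sigma.$$

Substituting this into (13) and using (14), we obtain

$$\begin{aligned}w_1-1&\le\|N\|_{\rm F}^2-\frac{\|P^Tu\|^2}\sigma-\frac{\|(I-P)^Tu\|^2}{1+\sigma}\le\|N\|_{\rm F}^2-\frac1{1+\sigma}\\ &\le\sum_{j=1}^n|\lambda_j|-\Big(1+\sum_{j=1}^n\frac1{|\lambda_j|}\Big)^{-1}.\end{aligned}$$

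The derivative of the last expression with respect to $|\lambda_i|$ is $1-|\lambda_i|^{-2}(1+\sum_j|\lambda_j|^{-1})^{-2}>0$. Replacing every $|\lambda_j|$ by $\rho$ gives (12).

(b) By Lemma 2 it is enough to construct $K$ and $S$. For $\kappa<1$ take $K=-\kappa I$ and $S=0$. Otherwise choose $t\in(0,1)$ with $k_n(t)=\kappa$, and put

$$S_0=\Sigma/t,\quad y=\mathbf 1/\sqrt t,\quad \Theta=S_0-yy^T,\quad T=(I+yy^T)^{1/2}\Theta,$$

$$v=T^{-T}(I-\Theta)^Ty,\qquad W=vv^T,\qquad S=-T^{-T}S_0T^{-1}.$$

Then

$$T^T\big((1-z)I+zW-z(1-z)S\big)T=\big(zS_0+\Theta^T(I+yy^T)\big)(\Theta-zI).\tag{15}$$

Indeed, both sides have the same constant term and the coefficient $-S_0$ at $z^2$. At $z=1$ both equal $(I-\Theta)^Tyy^T(I-\Theta)$, because $S_0+\Theta^T=-yy^T$.

Back substitution shows that $a=\Theta^{-T}y$ has the coordinates $(-1)^{n-j+1}\sqrt t$. Hence $\|a\|^2=nt$, and $y^Ta$ equals $-1$ for odd $n$ and $0$ for even $n$. As $\|y\|^2=n/t$,

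$$\|v\|^2=\|a-y\|^2-\frac{(y^Ta-\|y\|^2)^2}{1+\|y\|^2}=1+k_n(t)=1+\kappa.$$

By (15), $n$ of the numbers $\lambda_j$ equal $-t$. Since $W$ has rank one, $\chi$ is divisible by $(1-z)^{n-1}$, so $n-1$ of them equal $1$. By (9), the remaining one is $nt-k_n(t)\in[0,1)$.

Finally, replace $W$ by $vv^T+\varepsilon(I-vv^T/\|v\|^2)$ with small $\varepsilon>0$. The new matrix is positive definite and satisfies $\|I-W\|=\kappa$. The $n+1$ eigenvalues inside the unit disc stay inside. The other $n-1$ stay near $1$, so Lemma 3(a) gives $\operatorname{Re}(1/\lambda_j)>1$ for them. Hence $\rho<1$. □

**Remark 1.** The function $F$ in (10) is linear and can be included in $G$ without changing the iterates. So the examples also apply to the Kurchatov type method. Part (b) cannot hold for all problems when $n\ge2$. Indeed, (7) gives $\sum\lambda_j^2=\|K\|_{\rm F}^2-\|S\|_{\rm F}^2$ for real $S$, and Lemma 2 with a large $S$ yields $\rho>1$ for any prescribed $\kappa>0$.

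We turn to the speed of convergence. For $0<\kappa<\kappa_n$, let $\rho_n(\kappa)$ be the infimum of $\rho$ over all problems with $n$ unknowns and this value of $\kappa$, and over all divided differences, subject to (A). By Theorem 1, $\rho_n(\kappa)<1$.

**Theorem 2.** *Let $n\ge2$ and $0<\kappa<\kappa_n$. Then*

$$\frac{\kappa}{\sqrt{n(1+\kappa)}+3(1+\kappa)}\le\rho_n(\kappa)\le\frac\kappa{\sqrt{(n-2)(1+\kappa)+1}}.\tag{16}$$

*If also $\kappa\ge1$, then*

$$\rho_n(\kappa)^2\ge\frac{\kappa-\ln(1+\kappa)}{n-\ln(1+\kappa)}.\tag{17}$$

*The upper bound is satisfied by a problem (10) with the divided difference (3).*

*Proof.* We begin with the upper bound. Denote the right side of (16) by $t$. If $t\ge1$, use Theorem 1(b). If $t<1$, take $\mathbf 1$ and $\Sigma$ of size $n-1$ and put

$$K=\begin{pmatrix}t^2(I-\mathbf 1\mathbf 1^T)&t\mathbf 1\\ t\mathbf 1^T&0\end{pmatrix},\qquad S=\begin{pmatrix}t^2\Sigma&0\\0&0\end{pmatrix}.$$

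The last diagonal entry of $I-zK-z(1-z)S$ is $1$. Its Schur complement is the triangular matrix

$$(1-t^2z)I-t^2z(1-z)(\Sigma-\mathbf 1\mathbf 1^T).$$

Therefore $\chi(z)=(1-t^2z^2)^{n-1}$ and $\rho=t$. At $z=1$ the complement is $(1-t^2)I$, so $W$ is positive definite.

The eigenvalues of $K$ are $t^2$, repeated $n-2$ times, and the two roots of

$$\mu^2+(n-2)t^2\mu-(n-1)t^2=0.$$

By the choice of $t$, one root is $-\kappa$. The other is $\kappa-(n-2)t^2$, which is positive because the product of the roots is negative. Hence $\|K\|=\kappa$, and Lemma 2 applies.

For the lower bounds it suffices to consider problems with $\rho<1$. For them, $W$ is positive definite by (9).

To prove the left inequality of (16), we compute

$$\sum_{j=1}^{2n}\frac{\lambda_j}{1-\lambda_j}=-\frac{\chi'(1)}{\chi(1)}=\operatorname{tr}\big(W^{-1}(K-S)\big)=\operatorname{tr}W^{-1}-n.$$

Write $w_j=e^{s_j}$, $p(s)=\cosh s-1$ and $q(s)=\sinh s-s$. The nonreal $\lambda_j$ occur in conjugate pairs. Combining the last identity with (9) and expanding in power series gives

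$$2\sum_{j=1}^np(s_j)=\sum_{j=1}^{2n}\sum_{l\ge2}\lambda_j^l,\qquad 2\sum_{j=1}^nq(s_j)=-\sum_{j=1}^{2n}\sum_{l\ge3}\Big(1-\frac2l\Big)\lambda_j^l.$$

Consequently,

$$\sum_{j=1}^np(s_j)\le\frac{n\rho^2}{1-\rho},\qquad\Big|\sum_{j=1}^nq(s_j)\Big|\le\frac{n\rho^3}{1-\rho}.\tag{18}$$

For $s>0$ we have

$$\theta(s):=\frac{p(s)}{q(s)}=1+\frac{\int_0^1(1-\tau)e^{-\tau s}\,d\tau}{(\sinh s-s)/s^2}.$$

The numerator decreases and is at most $1/2$. The denominator increases and is at least $s/6$. Thus $\theta$ decreases and $\theta(s)\le1+3/s$.

Now let $s=\max_j|s_j|$. Then $p(s_j)\ge\theta(s)|q(s_j)|$ for all $j$. Also $\kappa\le e^s-1$, so $s\ge\ln(1+\kappa)\ge\kappa/(1+\kappa)$ and $\theta(s)\le4(1+\kappa)/\kappa$. Choosing the sign of an $s_j$ with $|s_j|=s$, we get from (18)

$$\frac{\kappa^2}{1+\kappa}\le2p(s)\le\sum_{j=1}^n\big(p(s_j)\pm\theta(s)q(s_j)\big)\le\frac{n\rho^2}{1-\rho}\Big(1+\frac{4(1+\kappa)\rho}\kappa\Big).$$

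Put $\delta=\sqrt{(1+\kappa)/n}$ and $\beta=\rho\sqrt{n(1+\kappa)}/\kappa$. Since $\beta\delta=(1+\kappa)\rho/\kappa\ge\rho$, it follows that

$$1\le\beta\delta+\beta^2(1+4\beta\delta).$$

The right side increases with $\beta$. At $\beta=1/(1+3\delta)$ it is at most $(1+5\delta+3\delta^2)/(1+3\delta)^2<1$. Hence $\beta>1/(1+3\delta)$, which gives the left inequality of (16).

It remains to prove (17). Now $\kappa\ge1$, so $w_1=1+\kappa$. By continuity we may assume that $S$ is invertible and skew-Hermitian, still with $\rho<1$. Apply Lemma 3 with $\epsilon=-1$, and number the eigenvalues so that $\Lambda$ has the spectrum $\lambda_{n+1},\ldots,\lambda_{2n}$.

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\operatorname{Re}(I-\Lambda)=I-N^\dagger N$. We claim that

$$\nu_j\le\min\{w_j,1\},\qquad j=1,\ldots,n.\tag{19}$$

Only the case $w_j<1$ needs proof. Consider the vectors $\xi$ for which $X\xi$ is orthogonal to the first $j-1$ vectors of an ordered orthonormal eigenbasis of $W$. They form a subspace of dimension at least $n-j+1$. For its unit vectors, (11) and the Cauchy-Schwarz inequality give

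$$\|N\xi\|\ge\|Y\xi\|-\|W^{1/2}X\xi\|\ge\sqrt{1+\|X\xi\|^2}-\sqrt{w_j}\,\|X\xi\|\ge\sqrt{1-w_j}.$$

So (19) follows from the Courant-Fischer theorem.

Define

$$c=1-\rho^2,\qquad f(w)=w-c\ln w,\qquad\psi(w)=f(\max\{w,c\})-f(c).$$

The function $f$ decreases on $(0,c]$ and increases on $[c,\infty)$. The function $\psi$ is convex and nondecreasing on $\mathbb R$.

Put $a_j=1-\operatorname{Re}\lambda_j>0$. By (9), $\sum a_j=n+\operatorname{tr}W$ and $\prod a_j\le\det W$. Hence

$$n+\sum_{j=1}^nf(w_j)\le\sum_{j=1}^{2n}f(a_j).\tag{20}$$

For $j\le n$ we have $1\le a_j\le1+\rho$, so $f(a_j)\le f(1+\rho)$. For $j>n$ we have $a_j\ge1-\rho$, so $f(a_j)\le f(1-\rho)+\psi(a_j)$.

In a Schur basis of $\Lambda$, the numbers $a_{n+1},\ldots,a_{2n}$ are the diagonal entries of $\operatorname{Re}(I-\Lambda)$. Jensen's inequality and (19) therefore give

$$\sum_{j>n}\psi(a_j)\le\sum_{j=1}^n\psi(\nu_j)\le\sum_{j=1}^n\psi(\min\{w_j,1\}).$$

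Insert these estimates into (20). Since $f(1+\rho)+f(1-\rho)=f(c)+1+\rho^2$, we obtain

$$\sum_{j=1}^n\big[f(w_j)-f(c)-\psi(\min\{w_j,1\})\big]\le n\rho^2.$$

Every term on the left is nonnegative, and the first one equals $f(1+\kappa)-f(1)$. Thus

$$\kappa-(1-\rho^2)\ln(1+\kappa)\le n\rho^2.$$

As $\ln(1+\kappa)<\kappa<n$, this proves (17). □

**Corollary 1.** *As $n\to\infty$,*

$$\rho_n(\kappa)=(1+o(1))\frac\kappa{\sqrt{n(1+\kappa)}}$$

*uniformly for $0<\kappa<\kappa_n$.*

*Proof.* Let $\beta=\rho_n(\kappa)\sqrt{n(1+\kappa)}/\kappa$ and $n\ge3$. By (16), $\beta^2\le n/(n-2)$. If $\kappa\le\sqrt n$, then (16) gives $\beta\ge1-O(n^{-1/4})$. If $\kappa\ge\sqrt n$, then (17) gives

$$\beta^2\ge1-\frac{\ln(1+\kappa)}\kappa\ge1-\frac{\ln(1+\sqrt n)}{\sqrt n}.$$

All three bounds tend to $1$ independently of $\kappa$. □

## 2 Numerical examples

The values in this section are evaluated from closed formulas.

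**Example 1.** *For $x=(u,v)\in\mathbb R^2$ and a parameter $\mu>0$, let*

$$F(x)=\begin{pmatrix}u\\v\\0\end{pmatrix},\qquad G(x)=\begin{pmatrix}0\\0\\1+\mu^2(u+v)^2+\mu(u^2-v^2)\end{pmatrix}.$$

At $x^*=0$ we have $H=I$, and the divided difference (3) gives

$$K=-\begin{pmatrix}2\mu^2+2\mu&2\mu^2\\2\mu^2&2\mu^2-2\mu\end{pmatrix},\qquad S=\begin{pmatrix}0&2\mu^2\\-2\mu^2&0\end{pmatrix}.$$

Since $\det W=1$ and $\operatorname{tr}W>0$, the origin is the unique solution, as in Lemma 2. Formula (7) becomes $\chi(z)=(1+2\mu^2z(1-z))^2$. Hence

$$\kappa=2\mu^2+2\mu\sqrt{1+\mu^2},\qquad\rho=\mu^2+\mu\sqrt{2+\mu^2}.$$

| $\mu$ | Gauss-Newton factor $\kappa$ | Factor $\rho$ of method (2) |
|---|---|---|
| 0.10 | 0.2210 | 0.1518 |
| 0.40 | 1.1816 | 0.7479 |
| 0.48 | 1.5257 | 0.9473 |

Table 1. Convergence factors in Example 1.

For $1/\sqrt8<\mu<1/2$, condition (4) fails and the Gauss-Newton method is unstable, while method (2) converges locally. As $\mu\to1/2$, the value of $\kappa$ tends to $(1+\sqrt5)/2\approx1.618$, close to the threshold $\kappa_2=5/3$.

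**Example 2.** *Let $n=100$.* Table 2 compares the lower bound (17) with the factor of the problem constructed in Theorem 2. The entries are rounded outwards.

| $\kappa$ | Lower bound (17) | Upper bound (16) |
|---|---|---|
| 1 | 0.055 | 0.072 |
| 9 | 0.261 | 0.288 |
| 49 | 0.685 | 0.700 |

Table 2. Bounds for $\rho_{100}(\kappa)$.

## 3 Conclusions

Under (A) and (5), the residual condition (4) can be relaxed to $\kappa<1$, and local convergence is impossible for $\kappa>1$. Under (A) alone, the supremum of $\kappa$ over locally convergent examples is exactly $n$ for odd $n$ and $n-1/(n+1)$ for even $n$. Below this threshold the best convergence factor is asymptotic to $\kappa/\sqrt{n(1+\kappa)}$. The coordinatewise divided difference on quadratic problems with $m=n+1$ suffices to approach both limits. The results do not decide the endpoint $\kappa=\kappa_n$, estimate the convergence radius, or cover divided differences that are not continuously differentiable.

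## References

[1] Argyros I.K., Shakhno S. *Local convergence analysis of the Gauss-Newton-Kurchatov method*. Preprint, 2019. arXiv:1906.03505

[2] Grau-Sánchez M., Noguera M., Amat S. *On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods*. J. Comput. Appl. Math. 2013, **237** (1), 363–372.

[3] Hwang C.-R., Hwang-Ma S.-Y., Sheu S.-J. *Accelerating Gaussian diffusions*. Ann. Appl. Probab. 1993, **3** (3), 897–913.

[4] Lelièvre T., Nier F., Pavliotis G.A. *Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion*. J. Stat. Phys. 2013, **152** (2), 237–274.

[5] Lorraine J., Acuna D., Vicol P., Duvenaud D. *Complex momentum for optimization in games*. Preprint, 2021. arXiv:2102.08431

[6] Ortega J.M., Rheinboldt W.C. Iterative solution of nonlinear equations in several variables. Academic Press, New York, 1970.

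[7] Perron O. *Über Stabilität und asymptotisches Verhalten der Lösungen eines Systems endlicher Differenzengleichungen*. J. Reine Angew. Math. 1929, **161**, 41–64.

[8] Ramsin H., Wedin P.-Å. *A comparison of some algorithms for the nonlinear least squares problem*. BIT 1977, **17** (1), 72–90.

[9] Ren H., Argyros I.K., Hilout S. *A derivative free iterative method for solving least squares problems*. Numer. Algor. 2011, **58** (4), 555–571.

[10] Shakhno S.M. *Gauss-Newton-Kurchatov method for solving nonlinear least squares problems*. J. Math. Sci. 2020, **247** (1), 58–72.

[11] Shakhno S.M., Yarmola H.P. *Local convergence of the Gauss-Newton-Kurchatov method under generalized Lipschitz conditions*. Carpathian Math. Publ. 2021, **13** (2), 305–314. doi:10.15330/cmp.13.2.305-314

[12] Wojtkowski M.P. *Monotonicity, J-algebra of Potapov and Lyapunov exponents*. In: Smooth Ergodic Theory and Its Applications, Proc. Sympos. Pure Math. **69**, Amer. Math. Soc., Providence, 2001, 499–521.
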